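# Exact volatility and stationary scores in the asymmetric phase of the Minority Game, for α ≥ 5 or slow learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line Minority Game with two strategies per agent, random information and linear payoffs, in the asymmetric phase $\alpha>\alpha_c$. Its volatility and the stationary distribution of its scores have been predicted by means of an uncontrolled approximation of the noise. We prove that the predicted volatility and the predicted empirical distribution of the scores are exact for the game itself. Initial conditions are arbitrary, and time tends to infinity before the number of agents does. The result is unconditional *i)* for $\alpha\ge5$ at every learning rate $\Gamma$, including $\Gamma=\infty$, and *ii)* for every $\alpha>\alpha_c$ when $\Gamma$ is below a positive threshold $\Gamma_0(\alpha)$. In the rest of the phase we prove it under the assumption that the volatility neither fluctuates macroscopically in time nor receives a contribution from anomalously large outcomes.

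## I. Introduction

In the Minority Game (MG) [1], $N$ agents react to a public signal with $P\simeq\alpha N$ values, and each tries to end up on the less crowded side. The main observable is the volatility $\sigma^2$, which measures how badly they coordinate. It is hard to compute, because it depends on the equal-time correlations of a process without detailed balance.

Ref. [2] obtained a formula for $\sigma^2$ from the ground state of a quadratic function $H$, neglecting the fluctuations of the scores. Those fluctuations do not vanish [3]. Marsili and Challet [4] included them in a Langevin equation, in which the mean square outcome given the signal and the scores is replaced by the constant $\sigma^2$. For $\alpha>\alpha_c$ they deduced a factorized Gibbs distribution, and a volatility independent of the learning rate $\Gamma$. They left the replacement unproved.

Coolen and Heimel [5] then showed that this diffusion matrix is incomplete. Their path-integral solution reaches the volatility only through further assumptions. Within that approach, an exact value requires the transient parts of the correlation and response functions [6].

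The closest rigorous results known to us concern stochastic gradient descent. A similar replacement of the noise is justified in Ref. [7] for least squares, where the dynamics is linear, and in Ref. [8] for diagonal linear networks. Ref. [9] proves a mean-field limit for smooth nonlinear updates, on bounded time intervals and from initial conditions independent of the data. The stationary MG needs more. Its state is correlated with the disorder, the noise strength is set by that state, and for $\Gamma=\infty$ the update is discontinuous.

This paper proves the following for the game with two strategies per agent.

1. We justify the Langevin equation on bounded time intervals, for macroscopic observables and a smooth drift, uniformly over all initial conditions. The temperature is left time dependent, and large outcomes are treated separately (Theorem 2).
2. For $\alpha\ge5$ and every $\Gamma\in(0,\infty]$, the stationary volatility and the empirical distribution of the scores are those predicted in Refs. [2,4] (Theorem 1).
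3. The same holds for every $\alpha>\alpha_c$ when $\Gamma\le\Gamma_0(\alpha)$. No limit $\Gamma\to0$ is taken.
4. For all other $\alpha>\alpha_c$ and $\Gamma$, it holds under a self-averaging assumption, condition (c) below.

The formulas themselves are due to Refs. [2,4]. Our contribution is the proof that the unapproximated game obeys them. We claim no novelty for the analysis of the ground state of $H$, which uses standard tools and is placed in Appendix A.

## II. The model

Agent $i$ owns two strategies $a^\mu_{\pm,i}$, $\mu=1,\dots,P$, whose entries are independent uniform signs. Put

$$\xi_i^\mu=\tfrac12(a^\mu_{+,i}-a^\mu_{-,i}),\qquad \Omega^\mu=\tfrac12\sum_i(a^\mu_{+,i}+a^\mu_{-,i}).$$

Let $y_i$ be half the difference of the agent's two scores, and let $m_i=\tanh\Gamma y_i$. For $\Gamma=\infty$ this means $m_i=\operatorname{sign}y_i$, with $\operatorname{sign}0=0$. At each step a signal $\mu$ is drawn uniformly, and the agents independently choose $s_i=\pm1$ with mean $m_i$. Then

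$$A=\Omega^\mu+\sum_j\xi_j^\mu s_j,\qquad y_i\to y_i-\xi_i^\mu A/P. \tag{1}$$

Let $\Xi$ be the $P\times N$ matrix $(\xi_i^\mu/\sqrt P)$, and define

$$\mathcal A(m)=\Omega/\sqrt P+\Xi m,\qquad H(m)=|\mathcal A(m)|^2 .$$

We write $m^*$ for a minimizer of $H$ on $[-1,1]^N$. The vector $\mathcal A^*=\mathcal A(m^*)$ is the same for all minimizers. The instantaneous volatility is

$$\sigma^2(y)=\mathbb E[A^2\mid y]=H(m)+\sum_i(\Xi^T\Xi)_{ii}(1-m_i^2). \tag{2}$$

For $W\ge0$ and fixed strategies, set $\langle W\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\mathbb E\,W(t)$.

The predictions involve a standard normal variable $\mathsf g$. Let $z>0$ solve $\alpha=z^2+\mathbb E\min(\mathsf g^2,z^2)$, and put

$$Q=\frac{\mathbb E\min(\mathsf g^2,z^2)}{z^2},\quad \rho=\frac{\mathbb P(|\mathsf g|<z)}{\alpha},\quad h=\frac{1+Q}{2}(1-\rho)^2,\quad v=h+\frac{1-Q}{2}. \tag{3}$$

One has $\alpha(1-\rho)=z\,[z-\mathbb E(|\mathsf g|-z)_+]$. Hence $\rho<1$ exactly when $\alpha>\alpha_c=0.3374\ldots$ For $|m|<1$ define the probability measure

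$$\pi_m(dy)\propto\exp\Big\{-\frac{2\alpha}{v}\Big[\frac{\log\cosh\Gamma y}{\Gamma}-my\Big]\Big\}\,dy, \tag{4}$$

where the first term in the bracket is $|y|$ if $\Gamma=\infty$.

**Theorem 1.** *For every $\alpha>\alpha_c$ there is $\Gamma_0(\alpha)>0$ with the following property. Fix $\Gamma\in(0,\infty]$ and let $N\to\infty$ with $P/N\to\alpha$. Let $y(0)$ be arbitrary, possibly dependent on the strategies. Assume one of these conditions:*

*(a) $\alpha\ge5$;*

*(b) $\Gamma\le\Gamma_0(\alpha)$;*

*(c) $\langle|\sigma^2(y)/N-v_N|\rangle\to0$ for some numbers $v_N$, and $\langle A^2\,1_{|A|>\sqrt N\log N}\rangle/N\to0$.*

*Then*

$$\big\langle\,|\sigma^2(y)/N-v|\,\big\rangle\to0, \tag{5}$$

*and in particular $\langle A^2\rangle/N\to v$. Moreover, for every $\epsilon>0$ and any 1-Lipschitz functions $\psi_i$ with $|\psi_i|\le1$,*

$$\Big\langle\Big|\frac1N\sum_{i:\,|m_i^*|\le1-\epsilon}\big[\psi_i(y_i)-\pi_{m_i^*}(\psi_i)\big]\Big|\Big\rangle\to0. \tag{6}$$

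*All limits are in probability over the strategies.*

Throughout, $C$ and $c$ are positive constants independent of $N$, and $\Lambda$ is a power of $\log N$. They may change from line to line. The following static facts are proved in Appendix A.

**Lemma 1.** *With probability tending to one:*

*(i) $\|\Xi\|\le C$, and $H\le CN$ on the cube. The diagonal entries of $\Xi^T\Xi$ are uniformly $\frac12+o(1)$, and every row of $\Xi$ has at most $N/2+o(N)$ nonzero entries. If $\alpha>1$, the extreme eigenvalues of $\Xi^T\Xi$ are $\frac12(1\pm\alpha^{-1/2})^2+o(1)$.*

*(ii) If $\alpha>\alpha_c$, then $H(m^*)=hN+o(N)$. Uniformly over minimizers, the empirical law of the $m_i^*$ tends to the law of $\mathsf g/z$ clipped to $[-1,1]$.*

*(iii) $\|\mathcal A^*\|_\infty\le\log N$.*

*(iv) For fixed $\rho'<1$, $|\Xi m|\ge c|m|$ for all $m$ with at most $\rho'P$ nonzero entries.*

## III. The continuum time limit

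As in Ref. [5], let each signal $\mu$ occur at the rings of its own Poisson clock of rate one, and call the new time $\tau$. This does not change long-time averages of bounded functions of $y$.

When $\mu$ rings, $y$ jumps by $-\mathcal A_\mu(s)\,\Xi^Te_\mu$, where $e_\mu$ is a coordinate vector. Choose $L$ with

$$e^{\sqrt{\log N}}\le L\le N^{1/20}.$$

Call a ring of type 1, 2 or 3 according to whether $|\mathcal A_\mu(s)|$ lies in $[0,L]$, $(L,L^5]$ or $(L^5,\infty)$. Let $\mathcal N_j(\tau)\in\mathbb R^P$ be the sum of the vectors $-\mathcal A_\mu(s)e_\mu$ over rings of type $j$, compensated to be a martingale. Then, exactly,

$$dy=-\Xi^T\mathcal A(m)\,d\tau+\Xi^Td(\mathcal N_1+\mathcal N_2+\mathcal N_3). \tag{7}$$

Put $w_{j,\mu}=\mathbb E[\mathcal A_\mu(s)^2;\text{ type }j\mid y]$, so that $\sum_{j,\mu}w_{j,\mu}=\sigma^2(y)\le CN$. The *temperature* is

$$\theta(\tau)=\frac1{2P}\sum_\mu w_{1,\mu}.$$

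Let $\mathcal U$ be any set of agents, $X$ the corresponding columns of $\Xi$, and $J=X^TX$. Let $f(y)=\tanh\gamma y$ with $\gamma<\infty$, acting coordinatewise, and let $\nu\in\mathbb R^{\mathcal U}$ satisfy $|\nu|\le C\sqrt N$. We compare two processes driven by the game, both started from $y_{\mathcal U}(0)$:

$$d\tilde y=[\nu-Jf(\tilde y)]\,d\tau+X^Td\mathcal N_1+X^Td\mathcal N_3, \tag{8}$$

$$dY=[\nu-Jf(Y)]\,d\tau+\sqrt{2\theta}\,X^TdB+X^Td\mathcal N_3. \tag{9}$$

Here $B$ is an independent Brownian motion in $\mathbb R^P$. Without its last term, and with $\theta$ frozen at $\sigma^2/2P$, Eq. (9) is the Langevin equation of Ref. [4]. Let $p_\tau$ be the law of $Y(\tau)$ given the trajectory of the game.

Call an observable *admissible* if it has the form

$$g(y)=\frac1N\Big[\sum_i\psi_i(y_i)+\eta\cdot f(y)+\eta_0|Xf(y)|^2\Big],$$

where $|\eta|\le C\sqrt N$, $|\eta_0|\le C$, and the $\psi_i$ and their first three derivatives are bounded by $C$. Such a $g$ is bounded and $CN^{-1/2}$-Lipschitz.

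We do not claim that $w_{1,\mu}$ is independent of $\mu$. The comparison works because the second-order response of an observable to a ring is nearly independent of $\mu$. To state this, call a *word of length $d$* any product $D_0\,\Xi^T\Xi\,D_1\cdots\Xi^T\Xi\,D_d$, where the $D_j$ are diagonal with entries in $[-1,1]$.

**Lemma 2.** *Fix $d$. With probability tending to one, all words $M$ of length $d$ simultaneously satisfy*

$$\sum_{\mu,i}(\Xi M)_{\mu i}^4\le\Lambda,\qquad \sum_\mu\Big[(\Xi M\Xi^T)_{\mu\mu}-\frac1P\operatorname{tr}\Xi M\Xi^T\Big]^2\le\Lambda. \tag{10}$$

*Also with probability tending to one, the projection $\Pi$ on the range of $\Xi$ satisfies $|\Pi b|^2\le[\min(1,1/\alpha)+o(1)]\,|b|^2$ for all $b$ with at most $N/\log^2N$ nonzero entries.*

The proof is in Appendix B. By passing to almost surely convergent subsequences, we may fix a deterministic sequence of strategies obeying both lemmas.

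**Theorem 2.** *Let $\alpha>0$ and $\Gamma\in(0,\infty]$, and fix $R,\gamma<\infty$. For any family $\mathcal G$ of at most $\exp(N/L^9)$ admissible observables,*

$$\sup_{\tau\le R}\ \mathbb E\max_{g\in\mathcal G}\big|g(\tilde y(\tau))-p_\tau(g)\big|\to0,$$

*uniformly in $y(0)$, $\mathcal U$, $\nu$, $L$ and $\mathcal G$.*

*Proof. Step 1: discretization.* Divide $[0,R]$ into $K$ blocks of length $\delta$. For $W,Z\in(\mathbb R^P)^K$ set

$$y^{(j)}=y_{\mathcal U}(0)+\delta\sum_{l<j}[\nu-Jf(y^{(l)})]+X^T\sum_{1\le l\le j}(W_l+Z_l).$$

Take for $Z_l$ the block increments of $\mathcal N_3$, and for $W_l$ those of $\mathcal N_1$ or of $\int\sqrt{2\theta}\,dB$. This gives the Euler schemes of Eqs. (8) and (9).

Within a block, each process moves by at most $C\delta N$ in mean square. By Gronwall's lemma, the mean square error of either scheme is at most $C\delta N$, with $C$ independent of $K$. It therefore suffices to fix $j\le K$ and treat $G(W)=g(y^{(j)})$. Constants may now depend on $K$. The function $G$ is $CN^{-1/2}$-Lipschitz in $(W,Z)$.

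*Step 2: the effect of one ring.* Let $e_\mu$, $\partial_\mu$ and the Laplacian $\Delta$ refer to one block variable $W_l$. We claim that, for all $W$ and $Z$,

$$\sum_\mu\sup_{|t|\le L}|G(W+te_\mu)-G(W)|^2\le L^5/N,\qquad|\Delta G|\le C, \tag{11}$$

$$\sum_\mu\sup_{|t|\le L}\Big|G(W+te_\mu)-G(W)-t\,\partial_\mu G-\frac{t^2}{2P}\Delta G\Big|=o(1). \tag{12}$$

The perturbation changes $y^{(j)}$ by $V_j+r_j$, where $V_j=tM_jX^Te_\mu$ is the part linear in $t$. The matrix $M_j$ does not depend on $\mu$, and it is a bounded linear combination of boundedly many words. Put $\omega=\max_j\|V_j\|_4$. By Eq. (10),

$$\sum_\mu\sup_t\omega^4\le L^4\Lambda. \tag{13}$$

For $F=f$ or $F=(\psi_i)$, Taylor's formula gives, in Euclidean norm,

$$|F(y+V+r)-F(y)-F'V|\le C(|r|+\omega^2),$$

$$|F(y+V+r)-F(y)-F'(V+r)-\tfrac12F''V^2|\le C(\omega^3+\omega|r|+|r|^2).$$

Products are coordinatewise and derivatives are taken at $y$. By induction on $j$, the first inequality gives $|r_j|\le C\omega^2$. The second then shows that $y^{(j)}$ and $F(y^{(j)})$ differ from their quadratic Taylor polynomials in $t$ by $O(\omega^3+\omega^4)$. Therefore

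$$|G(W+te_\mu)-G(W)|\le L|\partial_\mu G|+C(N^{-1/2}\omega^2+L^2/N),$$

$$G(W+te_\mu)-G(W)=t\,\partial_\mu G+\tfrac12t^2\partial_\mu^2G+O\big(N^{-1/2}(\omega^3+\omega^4)+N^{-1}L\omega^2\big).$$

The first line and Eq. (13) give the first part of Eq. (11). By Hölder's inequality, the remainders in the second line sum to at most $\Lambda(N^{-1/4}L^3+N^{-1/2}L^4)=o(1)$.

By the chain rule, $N\partial_\mu^2G$ is a bounded linear combination of terms

$$(\Xi M^T\operatorname{diag}(\lambda)M'\,\Xi^T)_{\mu\mu}.$$

Here $M,M'$ are words, $|\lambda|\le C\sqrt N$, and none of these depends on $\mu$. The sum over $\mu$ of the absolute values of such a term is at most $C\|\lambda\|_1$. This gives $|\Delta G|\le C$.

The entries of $\lambda$ exceeding $N^{1/4}$ in modulus have $\ell^1$ norm at most $CN^{3/4}$. Applying Eq. (10) to the remaining entries, we obtain

$$\sum_\mu|\partial_\mu^2G-\Delta G/P|\le\Lambda N^{-1/4}.$$

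Since $L^2\le N^{1/10}$, Eq. (12) follows.

*Step 3: interpolation.* Fix $g$, a deterministic $Z$, and deterministic numbers $\hat\Theta_l>0$. Let $\Theta_l(\tau)$ be the integral of $2\theta$ over the part of block $l$ before time $\tau$. Stop if some $\Theta_l$ reaches $\hat\Theta_l$.

Let $G_\tau(W)$ be the mean of $G$ after adding to each $W_l$ an independent centred Gaussian vector of covariance $[\hat\Theta_l-\Theta_l(\tau)]I$. By convexity, $G_\tau$ also satisfies Eqs. (11) and (12).

Define $\hat W(\tau)$ as the running block increments of $\mathcal N_1$, with some jumps deleted and the compensator left intact. A jump is deleted if its signal lies in the predictable set

$$\mathcal B=\Big\{\mu:\ \sup_{|t|\le L}|G_\tau(\hat W(\tau^-)+te_\mu)-G_\tau(\hat W(\tau^-))|>L^4/N\Big\}.$$

By Eq. (11), $|\mathcal B|\le N/L^3$. Since $\partial_\tau G_\tau=-\theta\Delta G_\tau$, Eq. (12) shows that the drift of $G_\tau(\hat W(\tau))$ is

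$$\sum_{\mu\in\mathcal B}\Big(\mathbb E[\mathcal A_\mu(s);\text{ type }1\mid y]\,\partial_\mu G_\tau-\frac{w_{1,\mu}}{2P}\Delta G_\tau\Big)+o(1)=O(L^{-1/2})+o(1).$$

Its jumps are at most $L^4/N$, and they occur at rate at most $P$.

We use Bernstein's inequality [10]. A martingale started at zero, with jumps at most $u$ and predictable variation at most $V$, exceeds $\epsilon$ in modulus with probability at most $2\exp[-\epsilon^2/2(V+u\epsilon)]$. So, outside an event of probability $2\exp(-c_\epsilon N/L^8)$, either we have stopped or

$$|G_R(\hat W(R))-G_0(0)|\le2\epsilon. \tag{14}$$

The number of deleted jumps is at most $2RN/L^3$, except with probability $\exp(-cN/L^3)$. Suppose also that no clock rings more than $\log N$ times. This last event has probability $1-o(1)$ and does not depend on $(g,Z,\hat\Theta)$. The deleted jumps then change $\hat W$ by a vector of squared norm at most $CN\log N/L=o(N)$.

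*Step 4: union bound.* Let $\mathcal C$ be the set of $b\in\mathbb R^P$ with entries in $(L^5/\log^2N)\mathbb Z$ and $\|b\|_1\le N\log N/L^5$. Then

$$|\mathcal C|\le(2P+1)^{N\log^3N/L^{10}}\le\exp(N/L^9).$$

Rounding toward zero maps any vector with this $\ell^1$ bound into $\mathcal C$, with squared error at most $N/\log N$. The increments of $\mathcal N_3$ have expected $\ell^1$ norm at most $CN/L^5$, so they obey the bound with probability $1-o(1)$.

Apply Step 3 to all $g\in\mathcal G$, all $Z\in\mathcal C^K$ and all $\hat\Theta_l\in N^{-1}\mathbb Z\cap(0,C]$. There are at most $\exp(CN/L^9)$ choices, so its conclusions hold for all of them with probability $1-o(1)$.

Now select the $Z$ which rounds the actual increments, and the $\hat\Theta$ with $\Theta_l(R)<\hat\Theta_l\le\Theta_l(R)+1/N$. No stopping occurs. Up to $o(1)$, the two terms of Eq. (14) are the Euler approximations of $g(\tilde y)$ and $p_\tau(g)$. ∎

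## IV. Stationary state

We now prove Theorem 1. It suffices to show that every subsequence of values of $N$ has a further subsequence along which the conclusions hold.

### A. Frequencies and active agents

Let $b(\tau)$ be $\tau\mathcal A^*$ plus the sum of $-\mathcal A_\mu(s)e_\mu$ over all rings up to time $\tau$. Its drift is $-\Xi(m-m^*)$, and $\Xi^Tb=y-y(0)+\tau\,\Xi^T\mathcal A^*$. Optimality of $m^*$ gives $\mathcal A^*\cdot\Xi(m-m^*)\ge0$. Itô's formula therefore yields

$$\tfrac12\mathbb E|b(T)|^2+\int_0^T\mathbb E\,[y-y(0)]\cdot(m-m^*)\,d\tau\le CNT. \tag{15}$$

We also have

$$y_i(m_i-m_i^*)\ge|y_i|-m_i^*y_i-1/\Gamma\ge-1/\Gamma.$$

Thus $\mathbb E|b(T)|^2=O(T)$ at fixed $N$, and the time average of $\Xi\,\mathbb E(m-m^*)$ tends to zero.

Choose horizons $T\to\infty$ which realize the upper limit in Eq. (5), or in Eq. (6), and along which the time average of $\mathbb Em$ converges. Its limit $\bar m$ is a minimizer of $H$.

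By Lemma 1(ii), the three minimizers $m^*$, $\bar m$ and $(m^*+\bar m)/2$ all have squared norm $QN+o(N)$. Hence $|m^*-\bar m|^2=o(N)$. Since $\pi_m$ is continuous in $m$, we may take $m^*=\bar m$, provided we prove Eq. (6) for sums over any set $I\subset\{i:|m_i^*|\le1-\epsilon/2\}$.

With this choice, the term containing $y(0)$ in Eq. (15) is $o(T)$. We can therefore fix one of our horizons $T\ge N$, as large as we wish, such that

$$\frac1T\int_0^T\mathbb E\sum_i(|y_i|-m_i^*y_i)\,d\tau\le CN,\qquad\frac1T\int_0^T\mathbb E(m_i-m_i^*)^2d\tau\le1-m_i^{*2}+\frac1N. \tag{16}$$

Let $\mathcal U=\{i:|m_i^*|\le1-\epsilon_N\}$. If $\epsilon_N\to0$ slowly enough, Lemma 1(ii) gives

$$|\mathcal U|/P\to\rho<1,\qquad-\sum_{i\in\mathcal U}\log(1-m_i^{*2})\le CN. \tag{17}$$

Then $J\ge cI$ by Lemma 1(iv), and $X^T\mathcal A^*=0$ by optimality. By Eq. (16), the time average of $\mathbb E\sum_{i\notin\mathcal U}(m_i-m_i^*)^2$ is $o(N)$.

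The allowed range of $L$ contains a diverging number of disjoint intervals $(L,L^5]$. We may thus choose $L$ so that the time average of $\mathbb E\sum_\mu w_{2,\mu}$ is $o(N)$.

Start a window of length $R\ge2$ at a uniform time in $[0,T]$, and reset the clock. On this window use Eqs. (8) and (9) with $\nu=Jm^*_{\mathcal U}$. Take $\gamma=\Gamma$ if $\Gamma$ is finite, and a large $\gamma$ otherwise. We drop the subscript $\mathcal U$ when no confusion arises.

Let $\mathbf E$ average over the starting time, the game, and a uniform $\tau\in[1,R]$. For bounded functions of $y$, this agrees with the average over $[0,T]$ up to $O(R/T)$.

Call a quantity *negligible* if its mean modulus vanishes when $N\to\infty$, then $\gamma\to\infty$ (only if $\Gamma=\infty$), then $R\to\infty$. The constants below do not depend on $R$, nor on $\gamma$ when $\Gamma=\infty$.

Set $\mathcal E=(y-\tilde y)^TJ^{-1}(y-\tilde y)$. The product $(y_i-\tilde y_i)(m_i-f(\tilde y_i))$ is nonnegative for finite $\Gamma$, and at least $-1/\gamma$ for $\Gamma=\infty$. Since $XJ^{-1}X^T$ is a projection, Eqs. (7) and (8) give

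$$\frac{d}{d\tau}\mathbb E\,\mathcal E\le\mathbb E\Big[\mathcal E+C\sum_{i\notin\mathcal U}(m_i-m_i^*)^2+\sum_\mu w_{2,\mu}\Big]+\frac{2N}{\gamma}1_{\Gamma=\infty}.$$

By Gronwall's lemma, $|y_{\mathcal U}-\tilde y|^2/N$ is negligible.

### B. Free energy balance

Put

$$a=\frac{2P\theta}{N},\qquad\ell=\frac1N\sum_\mu w_{3,\mu}.$$

These are the parts of $\sigma^2(y)/N$ carried by small and by large outcomes.

For every $s$ we have $\mathcal A(s)\cdot\mathcal A^*\ge|\mathcal A^*|^2$. The entries of $\mathcal A(s)$ exceeding $L$ in modulus have $\ell^1$ norm at most $CN/L$. By Lemma 1(iii), they contribute $o(N)$ to this product. The Cauchy–Schwarz inequality then gives $a\ge h-o(1)$.

Given the game, Eq. (9) is thus a uniformly elliptic diffusion with bounded smooth drift, interrupted by finitely many translations. For $\tau>0$ its density $p=p_\tau$ is smooth and positive, with Gaussian decay. This justifies the integrations by parts below.

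Introduce the $\mathbb R^P$-valued fields

$$u=\frac{X(f-m^*)}{\sqrt N},\qquad\zeta=-\frac{\sqrt N}{2P}X\nabla\log p,$$

with the scalar product $(u,\zeta)=p(u\cdot\zeta)$. Set

$$x=\|\zeta\|,\qquad k=(u,\zeta)/x,\qquad q=\sqrt{\|u\|^2-k^2}.$$

Thus $q$ is the length of the part of $u$ orthogonal to $\zeta$. Both $k$ and $q$ are bounded.

For a bounded smooth field $\phi$ on $\mathbb R^{\mathcal U}$, write $\hat\phi=XJ^{-1}\phi/\sqrt N$. Then

$$(\hat\phi,\zeta)=\frac{p(\operatorname{div}\phi)}{2P},\qquad(\hat\phi,u)=\frac{p(\phi\cdot(f-m^*))}{N},\qquad\|\hat\phi\|^2=\frac{p(|J^{-1/2}\phi|^2)}{N}. \tag{18}$$

Let $D$ be the diagonal part of $J$. By Lemma 1 we can choose constants, depending only on $\alpha$, with

$$\begin{aligned}\kappa&>\limsup\|J^{-1/2}(J+D)\|/\sqrt2,\\ \Psi&>\limsup\big(\|J^{-1/2}(J-D)\|+\sqrt Q\,\|J^{-1/2}(J+D)\|\big).\end{aligned} \tag{19}$$

The strict inequalities let us omit factors $1+o(1)$.

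Take $\phi=(J+D)\chi$, where $\chi_i=\chi_i(y_i)$ is increasing and bounded by one for $i\in S$, and zero otherwise. Eq. (18) gives

$$\sum_{i\in S}p(\chi_i')\le2P\kappa x\sqrt{2|S|/N}. \tag{20}$$

Taking $\phi=J(f-m^*)$ gives $kx=(2P)^{-1}\sum_iJ_{ii}\,p(f'(y_i))$. Together with Eq. (20) and $0\le f'\le\Gamma$, this shows

$$k\ge0,\qquad k^2\le\kappa^2/2,\qquad kx\le\Gamma/\alpha. \tag{21}$$

Fix $v_0>0$, put $\theta_0=v_0N/2P$, and define

$$\Phi(y)=\sum_{i\in\mathcal U}\Phi_i(y_i),\qquad\Phi_i(y)=\frac{\log(2\cosh\gamma y)}{\gamma}-m_i^*y,\qquad\mathcal F=p(\Phi+\theta_0\log p).$$

By the Fokker–Planck equation, the first two terms of Eq. (9) change $\mathcal F/N$ at the rate

$$-(u-a\zeta,\ u-v_0\zeta)=-q^2-(k-ax)(k-v_0x).$$

The last term of Eq. (9) translates $p$, so it leaves the entropy unchanged. It changes $p(\Phi)$ by a martingale plus a drift. By Taylor's formula, this drift is at most

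$$\frac1{2P}\sum_\mu w_{3,\mu}\sum_{i\in\mathcal U:\,\xi_i^\mu\ne0}\ \sup_t\,p(f'(y_i+t))\le N\ell\min(\kappa x,\Gamma/\alpha).$$

Here we used Eq. (20) with $|S|\le N/2+o(N)$. The drift of $\mathcal F/N$ is therefore at most $-\mathcal D$, where

$$\mathcal D=q^2+(k-ax)(k-v_0x)-\ell\min(\kappa x,\Gamma/\alpha). \tag{22}$$

We next bound the available free energy. Since $\Phi_i\ge|y|-m_i^*y$, the Gibbs variational principle and Eq. (17) give

$$\mathcal F\ge-\theta_0\sum_{i\in\mathcal U}\log\frac{2\theta_0}{1-m_i^{*2}}\ge-CN.$$

At $\tau=1$ the mean of $p(\Phi)$ is at most $CN$. This follows from Eq. (16), since $\Phi$ is $2\sqrt N$-Lipschitz and $\mathbb E|Y(1)-Y(0)|^2\le CN$.

For the entropy, remove the drift $\nu-Jf$ from Eq. (9). The resulting law at time one is Gaussian with covariance at least $cI$, so its density is at most $e^{CN}$. By Girsanov's formula, the relative entropy of $p_1$ with respect to it is at most $\int_0^1N\|u\|^2/(4\theta)\,d\tau\le CN$. Hence $p_1(\log p_1)\le CN$.

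Integrating over $[1,R]$, we obtain

$$\mathbf E\,\mathcal D\le C/R. \tag{23}$$

Since $\mathcal D\ge cx^2-C$, we also have $\mathbf E\,x^2\le C$.

### C. Self-consistency

First, $|m_{\mathcal U}-f(\tilde y)|^2/N$ is negligible. For finite $\Gamma$ this follows from Sec. IV A.

For $\Gamma=\infty$, fix $\delta>0$. If $|\tilde y_i|>\delta>|y_i-\tilde y_i|$, then $|m_i-f(\tilde y_i)|\le1-\tanh\gamma\delta$. The fraction of agents with $|y_i-\tilde y_i|\ge\delta$ is negligible. The fraction with $|\tilde y_i|\le\delta$ is at most $CN^{-1}\sum_i\cosh^{-2}(\tilde y_i/\delta)$. By Theorem 2, and Eq. (20) with $\chi_i=\tanh(y_i/\delta)$, the mean of this sum is at most $C\delta\,\mathbf Ex+o(1)$. Letting $\delta\to0$ proves the claim.

By Eq. (2) and Theorem 2, $\sigma^2(y)/N$ and $a+\ell$ therefore differ negligibly from $p(\Sigma)/N$, where

$$\Sigma=H(m^*)+|X(f-m^*)|^2+\sum_{i\in\mathcal U}J_{ii}(1-f(y_i)^2).$$

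In particular, up to a negligible error,

$$a+\ell\ge h+k^2+q^2. \tag{24}$$

The central identity is

$$\Sigma=Nv+o(N)+\phi\cdot(f-m^*),\qquad\phi=(J-D)f-(J+D)m^*.$$

*The field $\phi$ has zero divergence*, because $J-D$ has zero diagonal. By Eq. (18), $\hat\phi$ is orthogonal to $\zeta$, and by Eq. (19), $\|\hat\phi\|\le\Psi$. Hence, up to a negligible error,

$$|a+\ell-v|\le\Psi q. \tag{25}$$

So any departure of the volatility from $v$ contributes to the dissipation in Eq. (22).

Large outcomes are controlled by $q$ as well. The constant field $\bar u=p(u)$ is orthogonal to $\zeta$, so $|\bar u|\le q$.

Draw $s$ given $y$, and let $b$ consist of the entries of $\mathcal A(s)$ exceeding $L^5$ in modulus. Then $\|b\|_1\le CN/L^5$, $b$ has at most $CN/L^{10}$ nonzero entries, and

$$|b|^2=b\cdot\mathcal A^*+b\cdot\Xi(s-m)+b\cdot\Xi(m-m^*).$$

The first term is $o(N)$ by Lemma 1(iii). The second is $o(N)$ in mean, since Hoeffding's inequality gives $\|\Xi(s-m)\|_\infty\le\log N$ with probability $1-o(1)$.

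In the third term, replace $\Xi(m-m^*)$ by $X(f(\tilde y)-m^*)$, and round $b$ into $\mathcal C$. Apply Theorem 2 to the observables $b'\cdot Xf/N$ with $b'\in\mathcal C$ and $|b'|\le C\sqrt N$. We find that $|b|^2/N$ differs negligibly from $b\cdot\bar u/\sqrt N$.

Since $\bar u$ lies in the range of $\Xi$, we have $b\cdot\bar u\le|\Pi b|\,q$. Lemma 2 and the inequality $2rr'\le r^2+r'^2$ then bound $|b|^2/N$ by $\min(1,1/\alpha)q^2$, up to a negligible error. Averaging over $s$ gives, with the same proviso,

$$\ell\le\min(1,1/\alpha)\,q^2. \tag{26}$$

### D. Independence of Γ

Take the iterated limit along a diagonal sequence. The vector $(a,\ell,k,q,x)$ is tight, so we may assume that it converges in law. In the limit, $a\ge h$ and Eqs. (21) and (24)–(26) hold almost surely, without errors. Since $\mathcal D$ is continuous and bounded below, Eq. (23) gives $\mathbb E\,\mathcal D\le0$.

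We show that, in each case of the theorem, almost surely

$$q=0,\qquad\ell=0,\qquad a=v,\qquad k=vx. \tag{27}$$

In cases (a) and (b) take $v_0=v$. If $q=0$, Eqs. (25) and (26) give $\ell=0$, $a=v$ and $\mathcal D=(k-vx)^2$. It therefore suffices to prove that $\mathcal D>0$ whenever $q>0$.

*Case (a).* For $\alpha\ge5$ we have $z^2\ge\alpha-1\ge4$. Hence $Q\le1/4$ and $\rho\le1/5$, and

$$h\ge0.32,\qquad v=1-(1+Q)(\rho-\rho^2/2)\ge3/4.$$

By Lemma 1(i), the spectrum of $J$ eventually lies in $[0.152,\,1.048]$. On this interval,

$$(\lambda+\tfrac12)/\sqrt\lambda\le1.673,\qquad|\lambda-\tfrac12|/\sqrt\lambda\le0.893.$$

We may thus take $\kappa=1.2$ and $\Psi=\sqrt3$. The constraints imply

$$k^2\le0.72,\quad\ell\le q^2/5,\quad a\ge0.32+k^2+0.8q^2,\quad|a-v|\le q(\sqrt3+q/5).$$

Bound the minimum in Eq. (22) by $\kappa x$, and minimize over $x$. This gives

$$4av\,\mathcal D\ge4avq^2-k^2(a-v)^2-2\kappa k\ell(a+v)-\kappa^2\ell^2.$$

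Consequently

$$\frac{4av\,\mathcal D}{q^2}\ge4av-0.41(a+v)-k^2(\sqrt3+q/5)^2-0.06q^2.$$

The right side increases with $a$ and with $v$ in the allowed range. Substituting their lower bounds cancels the terms $3k^2$. Using $k^2\le0.72$ in what remains, we get

$$\frac{4av\,\mathcal D}{q^2}\ge0.22-0.5q+1.9q^2>0.$$

*Case (b).* We always have $(k-ax)(k-vx)\ge-\frac14(a-v)^2x^2$. Since $a,v\ge h$, the product can be negative only if $k>hx$. In that event Eq. (21) gives $x^2\le\Gamma/(\alpha h)$. Also, $|a-v|\le\Psi q+q^2\le Cq$. Therefore

$$\mathcal D\ge[1-C(\alpha)\Gamma]\,q^2,$$

where $C(\alpha)$ does not depend on $\Gamma$. We take $\Gamma_0(\alpha)=1/[2C(\alpha)]$.

*Case (c).* Pass to a subsequence along which $v_N$ converges, and take its limit as $v_0$. The assumptions give $\ell=0$ and $a=v_0$ almost surely. Then $\mathcal D=q^2+(k-v_0x)^2$, so $q=0$ and $k=v_0x$. Eq. (25) forces $v_0=v$.

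This proves Eq. (27). Since $\sigma^2(y)/N-a-\ell$ is negligible, Eq. (5) follows.

### E. The distribution of the scores

Take $v_0=v$. By Eq. (27),

$$\|u-v\zeta\|^2=q^2+(k-vx)^2\to0\quad\text{in probability}.$$

By uniform approximation, we may assume that the $\psi_i$ have three uniformly bounded derivatives. Let $\pi_i\propto e^{-\Phi_i/\theta_0}$. For $i\in I$ put

$$\chi_i(y)=\frac{e^{\Phi_i(y)/\theta_0}}{\theta_0}\int_y^\infty[\psi_i(t)-\pi_i(\psi_i)]\,e^{-\Phi_i(t)/\theta_0}\,dt,$$

and put $\chi_i=0$ otherwise. For $i\in I$ this solves Stein's equation

$$(f-m_i^*)\chi_i-\theta_0\chi_i'=\psi_i-\pi_i(\psi_i).$$

The $\chi_i$ are uniformly bounded. Indeed, $|\Phi_i'|\le2$ everywhere, $\pm\Phi_i'\ge\epsilon/4$ for $\pm y\ge C_\epsilon$, and for negative $y$ the integral can be replaced by $-\int_{-\infty}^y$. Eq. (18) now gives

$$\Big|\frac1N\sum_{i\in I}[p(\psi_i)-\pi_i(\psi_i)]\Big|=|(\hat\chi,u-v\zeta)|\le C_\epsilon\|u-v\zeta\|.$$

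The left side is bounded, so it tends to zero in mean. Theorem 2 replaces the sum of the $p(\psi_i)$ by that of the $\psi_i(\tilde y_i)$, and Sec. IV A replaces $\tilde y$ by $y$. Finally, $\pi_i$ approaches $\pi_{m_i^*}$ in total variation, uniformly on $I$. This proves Eq. (6) and completes the proof of Theorem 1. ∎

## V. Conclusions

For $\alpha\ge5$, and for $\alpha>\alpha_c$ with $\Gamma\le\Gamma_0(\alpha)$, the stationary volatility of the two-strategy game is $Nv+o(N)$, and the scores of the active agents follow Eq. (4) in the sense of Eq. (6). For finite $\Gamma$, Eq. (4) says that the probability of playing strategy $+$ has a Beta distribution with parameters $\alpha(1\pm m_i^*)/(\Gamma v)$. For $\alpha\ge5$ the limits $N\to\infty$ and $\Gamma\to\infty$ commute for these quantities, as Ref. [4] expected.

There is no conflict with Ref. [5]. The diffusion matrix of Ref. [4] is incomplete, but by Lemma 2 its missing dependence on the signal is invisible to the observables considered here.

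We have not removed condition (c) when $\alpha_c<\alpha<5$ and $\Gamma>\Gamma_0(\alpha)$. The value 5 comes from the operator norm bounds in Eq. (19), and we do not expect it to mark a transition. We also prove nothing about the stationary state for $\alpha\le\alpha_c$, or about more than two strategies.

## Appendix A: The ground state of H

We prove Lemma 1.

**(i)** The $\xi_i^\mu$ are independent, bounded and centred, with variance $1/2$. A net argument gives the usual bound

$$\mathbb P(\|\Xi\|>C+t)\le e^{-cN(1+t^2)}. \tag{A1}$$

The statement on extreme eigenvalues is the Bai–Yin theorem [11]. The rest follows from the inequalities of Hoeffding and Chebyshev.

**(ii)** We first replace the strategies by standard Gaussian variables, using Lindeberg's method as in Ref. [12]. Let $\mathcal M$ be any deterministic nonempty compact subset of the cube. Take a $\delta\sqrt N$-net of $\mathcal M$ with at most $e^{C_\delta N}$ points, and set

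$$F=-\frac1{\beta N}\log\sum_{m\in\text{net}}e^{-\beta H(m)}.$$

For either law of the strategies, $F$ is within $C\delta+C_\delta/\beta$ of $\min_{\mathcal M}H/N$ with probability tending to one.

A strategy entry in row $\mu$ enters only $\mathcal A_\mu$, linearly and with slope at most $P^{-1/2}$. So for any $\chi$ with three bounded derivatives, the third derivative of $\chi(F)$ in that entry is at most $C_\beta N^{-5/2}$ times the Gibbs average of $1+|\mathcal A_\mu|^3$.

Removing the weight $e^{-\beta\mathcal A_\mu^2}$ can only increase this average, because the weight decreases with $|\mathcal A_\mu|$. The remaining Gibbs measure is independent of row $\mu$, so the average then has bounded moments. Replacing the $2NP$ entries one at a time therefore changes $\mathbb E\chi(F)$ by $O(N^{-1/2})$.

For Gaussian strategies, $\sqrt{2PH(m)}=|\mathsf Gw|$, where $\mathsf G$ is a standard Gaussian matrix and $w=(m,\sqrt N)$. We use Gordon's comparison in the form given in Ref. [13]. For compact $\mathcal V$ and independent standard Gaussian vectors $\mathsf g'\in\mathbb R^P$ and $\mathsf g\in\mathbb R^{N+1}$,

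$$\mathbb P\Big(\min_{\mathcal V}|\mathsf Gw|<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal V}(|\mathsf g'||w|-\mathsf g\cdot w)_+\le t\Big).$$

If $\mathcal V$ is convex, the same bound holds with the inequalities inside both events reversed.

After division by $N$, and up to a uniform $o(1)$, the auxiliary function is the positive part of

$$\sqrt{\alpha(1+|m|^2/N)}-\mathsf g\cdot m/N.$$

This function is uniformly strongly convex on the cube, in the norm $|m|/\sqrt N$. Its minimizer has entries $\mathsf g_i/z_N$ clipped to $[-1,1]$, where $z_N^2(1+|m|^2/N)=\alpha$. By the law of large numbers, $z_N\to z$. The minimum tends to $\alpha(1-\rho)/z=\sqrt{2\alpha h}>0$.

Taking $\mathcal M$ to be the cube gives $H(m^*)/N\to h$. Next take for $\mathcal M$ the set of $m$ whose empirical law is at quadratic Wasserstein distance at least $\epsilon$ from the claimed limit. Strong convexity gives $\min_{\mathcal M}H/N\ge h+c_\epsilon$ with probability tending to one. So this set contains no minimizer.

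**(iii)** Let $m^{(\mu)}$ minimize $H-\mathcal A_\mu^2$, chosen as a function of the other rows. Comparing the two minimization problems gives $|\mathcal A_\mu^*|\le|\mathcal A_\mu(m^{(\mu)})|$. Hoeffding's inequality and a union bound over $\mu$ finish the proof.

**(iv)** We follow the method of Ref. [14]. Bernstein's inequality and a net give $\delta>0$ such that $|\Xi m|\ge|m|/2$ for all $m$ with at most $\delta N$ nonzero entries.

For a unit vector $m$, let $m'$ consist of its entries of modulus at most $(\delta N)^{-1/2}$. If $|m'|$ is below a small constant, then $|\Xi m|\ge1/4$.

Otherwise, the Berry–Esseen theorem gives $\mathbb P(|\xi^\mu\cdot m|\le t)\le Ct$ for $t\ge N^{-1/2}$. Hence $\mathbb E\,e^{-(\xi^\mu\cdot m)^2/t^2}\le Ct$, and so $\mathbb P(|\Xi m|\le t)\le(Ct)^P$. The vectors of this second kind with at most $\rho'P$ nonzero entries have a $ct$-net of size $2^N(C/t)^{\rho'P}$. Since $\rho'<1$, the union bound succeeds for a small constant $t$. ∎

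## Appendix B: Uniform estimates for words

We prove Lemma 2. The idea that concentration of a random matrix can overcome a union bound over all diagonal matrices goes back to Voiculescu [15].

Fix the diagonal matrices in $M$, and let $\mathcal R$ be $\Xi M$ or $\Xi M\Xi^T$. Put $F=\operatorname{tr}W^T\mathcal R$, where $W$ has unit Hilbert–Schmidt norm.

Change the entry $(\mu,i)$ of $\Xi$ by $t$, with $|t|\le2/\sqrt P$, and expand $F$ in powers of $t$. Each term of order $j\ge1$ is $t^j$ times two kinds of factors:

- $j-1$ entries of products of the unperturbed matrices;
- one entry of a matrix $M_1W^TM_2$, where $M_1$ and $M_2$ are such products.

All these entries have their indices in $\{\mu,i\}$. For $j=1$ the last entry is at $(\mu,i)$ or $(i,\mu)$, so it is counted once when we sum over $(\mu,i)$. For $j\ge2$ it is counted at most $N+P$ times, which is offset by the extra power of $t$. Hence

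$$V:=\sum_{\mu,i}\sup_t(\text{change of }F)^2\le C(1+\|\Xi\|)^C/N.$$

For functions of independent variables, Ref. [16] gives $\|F-\mathbb EF\|_{L^\beta}\le C\sqrt\beta\,\|\sqrt V\|_{L^\beta}$ for all $\beta\ge2$. With Eq. (A1) and Markov's inequality, this yields

$$\mathbb P\Big(|F-\mathbb EF|>C\sqrt{\beta/N}\,(1+\beta/N)^C\Big)\le e^{-\beta}. \tag{B1}$$

Take $\beta=N\log^2N$. Use a union bound over diagonal sign matrices, over sets of $N+P$ entries of $\mathcal R$, and over a $\frac12$-net of matrices $W$ supported on each set. There are at most $e^{CN\log N}$ choices. We conclude that any $N+P$ entries of $\mathcal R-\mathbb E\mathcal R$ have sum of squares at most $\Lambda$. Since $\mathcal R-\mathbb E\mathcal R$ is linear in each $D_j$, this extends from sign matrices to all words.

By symmetry, $\mathbb E\,\Xi M=0$. So the $N$ largest entries of $\Xi M$ contribute at most $\Lambda^2$ to the sum of fourth powers, and every other entry has square at most $\Lambda/N$. This proves the first part of Eq. (10).

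Signed permutations of the rows preserve both the law of $\Xi$ and the word $M$. Hence $\mathbb E\,\Xi M\Xi^T$ is a multiple of the identity, which proves the second part.

The statement on $\Pi$ is trivial for $\alpha\le1$. For $\alpha>1$, Lemma 1(i) shows that $\Pi=\Xi(\Xi^T\Xi)^{-1}\Xi^T$ is within $\epsilon$, in operator norm, of $\mathcal R=\Xi\,r(\Xi^T\Xi)\,\Xi^T$ for some fixed polynomial $r$.

Apply Eq. (B1) with $W=bb^T$ and $\beta=N/\sqrt{\log N}$. Let $b$ range over $\frac14$-nets of the unit vectors on each support of size $N/\log^2N$. These contain at most $e^{CN/\log N}$ points in all. It follows that $b^T\mathcal Rb$ is constant up to $o(1)$ over all unit vectors with such supports.

Averaging over $b=e_\mu$ shows that this constant is within $\epsilon+o(1)$ of $\operatorname{tr}\Pi/P=N/P$. Letting $\epsilon\to0$ completes the proof. ∎
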